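# Reward-Weighted Regression Cannot Spare a Single Softmax Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-Weighted Regression (RWR) improves a policy by repeatedly fitting it to its own actions, each weighted by its return. It is known to reach a global optimum when the fit ranges over all policies, but how much function approximation this guarantee tolerates has remained open. In this paper, we prove that a softmax policy cannot give up even one parameter. In every finite environment, every softmax network with fewer than $|\mathcal S|(|\mathcal A|-1)$ parameters fails on open sets of rewards and initial parameters, even with exact values and exact maximization. An analytic network that is not a lookup table can converge to an arbitrarily small fraction of the uniform policy's return, and its limit need not be a local optimum. Furthermore, for arbitrary policy classes, we prove that RWR always reaches the best return in the class if and only if the occupancy measures of the class form a convex set.

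## 1 Introduction

Reinforcement learning (RL) studies agents that improve their behavior from the rewards it earns. Most problems of practical interest are too large for the agent to store a probability for every state and action. The policy is then computed by a function approximator, typically a neural network followed by a softmax.

Reward-Weighted Regression (RWR) trains such a policy by supervised learning alone (Dayan and Hinton 1997; Peters and Schaal 2007). It is an expectation-maximization (EM) method, so the expected return never decreases. Štrupl et al. (2022) proved that, without function approximation, RWR converges to an optimal policy for every positive reward and from every positive initial policy. They left function approximation open and suggested convergence to a local optimum as the best outcome to hope for.

Particular approximators are known to create bad local optima (Chen et al. 2019; Mei et al. 2023). Such examples leave room for a better architecture. Indeed, four parameters per state suffice to represent an optimal policy of every finite problem and to remove all bad local optima for almost every reward (Section 6).

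In this work, we rule out all standard softmax architectures at once. With $p$ parameters, there is an open region in which the regression responds to at most $p$ groups of alternative actions. The remaining actions can be arbitrarily good and still lose probability forever. We also determine exactly which policy classes retain global convergence. Sections 2 and 3 give the setting; Section 4 recalls monotonic improvement in a quantitative form; **Section 5 proves the lower bound and the characterization**; Section 6 shows that even local optimality fails; Section 7 reviews earlier work; and Section 8 concludes.

## 2 Background

Let $\mathcal S$ and $\mathcal A$ be finite, and let $\mathcal I=\mathcal S\times\mathcal A$. An *environment* consists of a transition kernel $p_T$, a discount $\gamma\in(0,1)$, and an initial distribution $\mu_0$ with full support. Adding a *reward* $R\in(0,\infty)^{\mathcal I}$ gives a Markov Decision Process (MDP).

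We treat policies as vectors in $\mathbb R^{\mathcal I}$ and call a policy *positive* if all its entries are. Functions of the state are also viewed as vectors in $\mathbb R^{\mathcal I}$. Products, quotients and logarithms are entrywise, and $\|\cdot\|$ is the Euclidean norm.

Let $V^\pi$ and $Q^\pi$ be the discounted value functions of $\pi$. Define
$$d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s),\qquad x^\pi=d^\pi\pi,\qquad J(\pi)=\langle R,x^\pi\rangle .$$
Here $x^\pi$ is the *occupancy measure* and $J$ is the expected return. We have $\mu_0\le d^\pi\le 1/(1-\gamma)$, and all these quantities are smooth in $\pi$. The occupancy measure has total mass $1/(1-\gamma)$, determines the policy, and satisfies
$$\sum_a x^\pi(s',a)=\mu_0(s')+\gamma\sum_{s,a}x^\pi(s,a)\,p_T(s'|s,a).\tag{1}$$
The performance difference identity (Kakade and Langford 2002) reads
$$J(\nu)-J(\pi)=\langle d^\nu Q^\pi,\nu-\pi\rangle .\tag{2}$$
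In particular, $G^\pi:=d^\pi Q^\pi$ is a gradient of $J$ on the set of policies.

We call a set or map *definable* if it is definable in a fixed o-minimal expansion of the real field. The real field with the exponential function is such a structure (Wilkie 1996). This covers networks built from affine maps, ReLU, sigmoid, tanh, softplus, attention and normalization layers. We use three facts about definable sets (van den Dries 1998, Chapter 4).

* Closures and images under definable maps do not increase dimension. The dimension of a finite union is the largest dimension of its members.
* A subset of $\mathbb R^k$ has an interior point if and only if its dimension is $k$. Otherwise it is nowhere dense.
* If $T\neq\emptyset$, then $\dim(\overline T\setminus T)<\dim T$.

## 3 Reward-Weighted Regression with Function Approximation

A *policy class* is a compact set $\Pi$ of policies in which the positive policies are dense. A *run* of RWR starts from a positive $\pi_0\in\Pi$ and satisfies
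$$\pi_{n+1}\in\operatorname*{arg\,max}_{\pi\in\Pi}\ \big\langle x^{\pi_n}Q^{\pi_n},\log\pi\big\rangle .\tag{3}$$
Maximizers exist and are positive, and ties may be broken arbitrarily. Thus RWR has exact values and solves every regression globally.

**Definition 1.** Let $f:\mathbb R^p\to\mathbb R^{\mathcal I}$, $\theta\mapsto f_\theta$, be continuous and definable, with an image that is closed under multiplication by positive scalars. The closure of the set of policies $\pi_\theta(a|s)\propto e^{f_\theta(s,a)}$ is a *softmax class with $p$ parameters*. It is *analytic* if $f$ is real analytic.

The scaling condition holds whenever the last layer is affine and freely trainable. Taking the closure only ensures that (3) has a solution: a maximizer over $\theta$ is also a maximizer over the closure.

**Definition 2.** Let $L_0,\dots,L_k$ partition $\mathcal I$, with $L_0$ containing a pair $(s,a_s)$ for each state $s$. The softmax class with logits $\sum_{j=1}^k\theta_j\mathbf 1_{L_j}$ is a *table with $k$ entries*.

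A positive policy belongs to this table exactly when
$$\pi(a|s)\,\pi(a_{s'}|s')=\pi(a'|s')\,\pi(a_s|s)\quad\text{whenever $(s,a)$ and $(s',a')$ lie in the same }L_j.\tag{4}$$
These equations are unchanged if $\pi$ is replaced by $x^\pi$. The class of all policies is a table with $|\mathcal S|(|\mathcal A|-1)$ entries.

## 4 Monotonic Improvement Theorem

For a policy $\nu$ and a positive policy $\pi$, define
$$\ell(\nu,\pi)=\nu\log\frac\nu\pi-\nu+\pi,\qquad D(\nu,\pi)=J(\pi)-J(\nu)+\Big\langle G^\nu,\nu\log\frac\nu\pi\Big\rangle ,$$
with $0\log0=0$. The vector $\ell(\nu,\pi)$ is nonnegative, and its entries sum to $\sum_s\mathrm{KL}(\nu(\cdot|s)\,\|\,\pi(\cdot|s))$. The next result is a form of the standard EM inequality. It combines the path decomposition of Toussaint and Storkey (2006) with the proximal view of Chrétien and Hero (2000).

**Theorem 4.1.** *Let $c_R=\min_{s,a}\mu_0(s)R(s,a)$. Then*
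$$D(\nu,\pi)\ge c_R\|\ell(\nu,\pi)\|_1\ge\tfrac12c_R\|\nu-\pi\|^2 .\tag{5}$$
*The update (3) maximizes $J(\pi)-D(\pi_n,\pi)$ over the positive policies in $\Pi$. Consequently,*
$$J(\pi_{n+1})-J(\pi_n)\ge\tfrac12c_R\|\pi_{n+1}-\pi_n\|^2 .$$

*Proof.* For a finite path $\tau=(s_0,a_0,\dots,s_t,a_t)$, put $m_\pi(\tau)=\gamma^tR(s_t,a_t)\Pr_\pi(\tau)$. These weights sum to $J(\pi)$. Expanding the log-likelihood ratio of each path into its steps gives
$$D(\nu,\pi)=\sum_\tau\Big(m_\nu(\tau)\log\frac{m_\nu(\tau)}{m_\pi(\tau)}-m_\nu(\tau)+m_\pi(\tau)\Big).$$
Every term is nonnegative, and the terms with $t=0$ sum to $\langle\mu_0R,\ell(\nu,\pi)\rangle$. This and Pinsker's inequality give (5).

The objective in (3), minus its value at $\pi_n$, equals $J(\pi)-J(\pi_n)-D(\pi_n,\pi)$. This difference is nonnegative at $\pi_{n+1}$. ∎

## 5 Convergence Results

### 5.1 Levels of a softmax class

Consider first one state with logits $(0,-\theta,-2\theta)$ and a large $\theta$. The second action enters the regression with weight of order $e^{-\theta}$, and the third with weight of order $e^{-2\theta}$. The second action therefore decides the new parameter. If it is worse than the first, then $\theta$ grows, however good the third action is.

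A general class may have many branches and singularities, and a global maximization can jump between them. We need a region that no such jump can leave.

Fix a softmax class $\Pi$ with $p$ parameters. The *gap vector* of a positive policy is
$$g(s,a)=\log\frac{\max_b\pi(b|s)}{\pi(a|s)}\ge0 .$$
Conversely, $\pi=e^{-g}/Z_g$, where $Z_g(s)=\sum_ae^{-g(s,a)}\in[1,|\mathcal A|]$.

Let $\mathcal C$ be the set of gap vectors of the positive policies in $\Pi$. It is the closure of the set of vectors $g_\theta(s,a)=\max_bf_\theta(s,b)-f_\theta(s,a)$. Hence $\mathcal C$ is a closed definable cone of dimension at most $p$. It contains $0$, so $\Pi$ contains the uniform policy $\pi_{\rm unif}$.

List the distinct values of $g$ as $0=u_0<u_1<\cdots$. *Level $j$* of $g$ is the set of pairs on which $g=u_j$.

**Definition 3.** Let $\mathbf L=(L_0,\dots,L_k)$ be a tuple of disjoint nonempty subsets of $\mathcal I$. For $u\in\mathbb R^k$, let $\mathcal C(\mathbf L,u)$ consist of those $g\in\mathcal C$ whose levels $0,\dots,k$ are $L_0,\dots,L_k$, with values $0,u_1,\dots,u_k$. Further levels are allowed. We call $\mathbf L$ a *ladder* if
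$$U(\mathbf L)=\{u:\mathcal C(\mathbf L,u)\ne\emptyset\}$$
has an interior point. For $k=0$, this means that $U(\mathbf L)$ is nonempty.

Every ladder has $k\le p$, because $U(\mathbf L)$ lies in a coordinate projection of $\mathcal C$.

### 5.2 Main results

The proof of the lower bound has four steps.

1. Lemma 5.1 selects a ladder whose levels cannot split and are well separated from all remaining pairs.
2. Lemma 5.2 shows that every global maximizer of the regression preserves this ladder.
3. Lemma 5.3 finds rewards for which the run moves along the ladder forever.
4. Theorem 5.1 shows that some of these rewards make the limit suboptimal, unless the class lies in a small table.

**Lemma 5.1.** *Suppose $\mathcal C\ne\{0\}$. There are a ladder $\mathbf L=(L_0,\dots,L_k)$ with $1\le k\le p$, a point $u^*\in\mathbb R^k$, and constants $r,\kappa,N>0$ with the following properties. Write $B_\rho=\{u:\|u-u^*\|_\infty<\rho\}$. For all $\beta>0$, $u\in\beta B_{2r}$ and $0\le j\le k$:*

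**(a)** *Some $g\in\mathcal C(\mathbf L,u)$ satisfies $\|g\|_\infty\le N\beta$.*

**(b)** *Every $g\in\mathcal C(\mathbf L,u)$ satisfies $g\ge u_j+\kappa\beta$ outside $L_0\cup\dots\cup L_j$.*

**(c)** *If $L\subseteq L_j$ and $(u_1,\dots,u_j)\in U(L_0,\dots,L_{j-1},L)$, then $L=L_j$.*

**(d)** *The set $\mathcal O_\beta=\bigcup_{w\in\beta B_r}\mathcal C(\mathbf L,w)$ is nonempty and relatively open in $\mathcal C$.*

*Proof.* Ladders exist, since the zero set of any $g\in\mathcal C$ is one. Choose a ladder for which $(|L_0|,\dots,|L_k|,\infty)$ is lexicographically least. Then no extension $(L_0,\dots,L_k,L)$ is a ladder, and neither is any tuple $(L_0,\dots,L_{j-1},L)$ with $L\subsetneq L_j$.

Since $\mathcal C\neq\{0\}$, we have $L_0\ne\mathcal I$. A vector with zero set $L_0$ therefore has a level 1, whose value can be rescaled freely. Hence $k\ge1$.

We remove two kinds of closed nowhere dense sets from the interior of $U(\mathbf L)$. First, for each $j\ge1$ and $L\subsetneq L_j$, remove the points $u$ for which $(u_1,\dots,u_j)$ lies in the closure of $U(L_0,\dots,L_{j-1},L)$. Property (c) holds at every remaining point. For $j=0$, it follows directly from minimality.

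Second, let
$$T=\bigcup_LU(L_0,\dots,L_k,L)\subseteq\mathbb R^{k+1}.$$
No extension is a ladder, so $\dim T\le k$. A point of the form $(u,u_k)$ never belongs to $T$, because level values increase strictly. Thus $\{u:(u,u_k)\in\overline T\}$ lies in a projection of $\overline T\setminus T$ and has dimension less than $k$. Remove its closure too.

A nonempty definable open set remains. It is the union, over $N\in\mathbb N$, of the definable subsets on which (a) holds with $\beta=1$. By Baire's theorem one of these is somewhere dense, so it has an interior point $u^*$. Choose $r$ so that $B_{2r}$ lies in that subset.

Since $(u^*,u_k^*)\notin\overline T$, we can decrease $r$ and choose $\kappa>0$ so that every $u\in B_{2r}$ satisfies
$$u_{j+1}-u_j\ge\kappa\quad(0\le j<k),\qquad (u,t)\notin T\quad(u_k<t<u_k+\kappa).$$
This proves (a)–(c) for $\beta=1$. Scaling gives them for all $\beta$.

For (d), take $g\in\mathcal C(\mathbf L,u)$ with $u\in\beta B_r$, and let $g'\in\mathcal C$ be sufficiently close to $g$. Suppose the levels of $g'$ before level $j$ are $L_0,\dots,L_{j-1}$. By (b), level $j$ of $g'$ lies in $L_j$ and has value close to $u_j$. By (c), it equals $L_j$. Induction on $j$ gives $g'\in\mathcal O_\beta$. ∎

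Fix these objects and an environment. We call
$$H=\mathcal I\setminus(L_0\cup\dots\cup L_k)$$
the *hidden set*. Let $\sigma$ be the policy that, in each state, is uniform over the actions belonging to $L_0$. By (b), the policies with gap vectors in $\mathcal O_\beta$ tend uniformly to $\sigma$ as $\beta\to\infty$. In particular, $\sigma\in\Pi$.

For a policy $\pi$ and positive weights $q\in\mathbb R^{\mathcal I}$, define
$$c(s)=d^\pi(s)\max_a\pi(a|s),\qquad v(s)=\sum_a\pi(a|s)q(s,a),\qquad \lambda_j=\frac{\sum_{L_j}cq}{\sum_{L_j}cv}.\tag{6}$$
These quantities are continuous in $(\pi,q)$.

**Lemma 5.2.** *There is an $\eta>0$, depending only on the environment, such that the following holds for each fixed $M$ and all sufficiently large $\beta$. Let $\pi$ have gap vector $g\in\mathcal C(\mathbf L,u)$ with $u\in\beta B_r$. Let $0<q\le M$, with $|q-1|\le\eta$ outside $H$. Then every maximizer $\pi'$ of $\langle x^\pi q,\log\pi'\rangle$ over $\Pi$ has gap vector $g'\in\mathcal C(\mathbf L,u')$, where*
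$$u_j'=u_j-\log\lambda_j+o(1)\qquad(1\le j\le k).$$
*The error tends to zero as $\beta\to\infty$, uniformly in $\pi$, $q$ and $\pi'$.*

*Proof.* Constants in $O(\cdot)$ depend only on the environment. Write $d=d^\pi$. The function $c=d/Z_g$ lies between two positive constants, and $|v-1|\le\eta+o(1)$. Taking $\eta$ small and $\beta$ large, we may assume $v,\lambda_j\in[1/2,2]$. We identify the levels of $g'$ in order.

*Level 0.* Let $\tilde\pi=\pi q/v$. The policy $\pi'$ minimizes
$$\sum_s d(s)v(s)\,\mathrm{KL}\big(\tilde\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big)$$
over $\Pi$, and the competitor $\pi$ achieves $O(\eta)+o(1)$. Pinsker's inequality gives $\pi'=\sigma+O(\sqrt\eta)+o(1)$. For small $\eta$ and large $\beta$, all most probable actions of $\pi'$ therefore lie in $L_0$. By Lemma 5.1(c), level 0 of $g'$ is $L_0$.

*Level $j\ge1$.* Assume the claim for the earlier levels, and put
$$u''=(u_1',\dots,u_{j-1}',\ u_j-\log\lambda_j,\ u_{j+1},\dots,u_k).$$
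Then $\|u''-u\|_\infty\le1$, so $u''\in\beta B_{2r}$. Lemma 5.1(a) supplies a competitor $g''\in\mathcal C(\mathbf L,u'')$ with $\|g''\|_\infty\le N\beta$. It agrees exactly with $g'$ on $L_0\cup\dots\cup L_{j-1}$.

Let $W=\mathcal I\setminus(L_0\cup\dots\cup L_j)$. Define $y=e^{u_j-g'}$ on $L_j\cup W$, and let $Y(s)$ be the sum of $y$ over the pairs at state $s$. Then
$$Z_{g'}=Z_0+e^{-u_j}Y,$$
where $Z_0$ is the contribution of the earlier levels. It is the same for $g'$ and $g''$, lies in $[1,|\mathcal A|]$, and equals $Z_g+o(1)$. The counterpart of $y$ for $g''$ equals $\lambda_j$ on $L_j$ and is at most $2e^{-\kappa\beta}$ on $W$.

The vector $g'$ minimizes, over $\mathcal C$, the loss
$$F(g')=\sum_{\mathcal I}cq\,e^{-g}g'+\sum_sdv\log Z_{g'} .$$
Consider the inequality $e^{u_j}\big(F(g')-F(g'')\big)\le0$. In the first sum, the earlier levels cancel, and $L_j$ contributes $-\sum_{L_j}cq\log(y/\lambda_j)$. The set $W$ contributes at least $-O(MN\beta e^{-\kappa\beta})$, because $g'\ge0$ and $g''\le N\beta$. We obtain
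$$\sum_sdv\,e^{u_j}\log\Big(1+\frac{e^{-u_j}Y}{Z_0}\Big)\le\lambda_j\sum_{L_j}cv+\sum_{L_j}cq\log\frac y{\lambda_j}+o(1).\tag{7}$$

We have $e^{-u_j}Y/Z_0\le|\mathcal A|$, and $\log(1+t)\ge t/(1+|\mathcal A|)$ for $0\le t\le|\mathcal A|$. So the left side of (7) is at least a positive constant times $\max y$. The right side is at most $O(1+\log(1+\max y))$. Hence $y=O(1)$.

Since $u_j\ge\kappa\beta\to\infty$, the left side of (7) now equals $\sum_{L_j\cup W}cvy+o(1)$. With $\psi(t)=t-1-\log t\ge0$, inequality (7) becomes
$$\sum_Wcvy+\sum_{L_j}cq\,\psi\Big(\frac{vy}q\Big)\le\sum_{L_j}cq\,\psi\Big(\frac{v\lambda_j}q\Big)+o(1).\tag{8}$$
The right side is $O(\eta^2)+o(1)$. For small $\eta$ and large $\beta$, this forces $y<1/2$ on $W$ and $1/2<y<2$ on $L_j$. Level $j$ of $g'$ therefore lies in $L_j$, with value within $\log2$ of $u_j$. By Lemma 5.1(c), it equals $L_j$.

Thus $y=e^{u_j-u_j'}$ is constant on $L_j$. Dropping the sum over $W$ in (8) and using the definition of $\lambda_j$ gives
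$$\Big(\sum_{L_j}cq\Big)\,\psi(y/\lambda_j)\le o(1).$$
Hence $y=\lambda_j+o(1)$, which completes the induction. ∎

Let $c^\sigma$ be the function $c$ of (6) at $\pi=\sigma$. We call $h\in\mathbb R^{\mathcal I}$ *invisible* if
$$\sum_a\sigma(a|s)h(s,a)=0\ \text{ for all }s,\qquad\sum_{L_j}c^\sigma h=0\ \text{ for }1\le j\le k .\tag{9}$$
Every vector supported on $H$ is invisible. For invisible $h$, the reward $R_h=1-\gamma+h$ gives
$$J(\pi)=1+\langle h,x^\pi\rangle,\qquad J(\sigma)=1 .\tag{10}$$

**Lemma 5.3.** *Let $h$ be invisible, with $R_h>0$ and with $|h|<\eta$ outside $H$. Every neighborhood of $R_h$ contains a nonempty open set $\mathcal R$ with the following property. For some nonempty open $\Theta\subseteq\mathbb R^p$, every run with reward in $\mathcal R$ and initial parameter in $\Theta$ converges to $\sigma$.*

*Proof.* For small $\delta>0$, set
$$R^\delta=R_h+\sum_{j=1}^k\big(e^{-\delta u_j^*}-1\big)\mathbf 1_{L_j}.$$
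Under $\sigma$, the mean of this reward is $1-\gamma$ in every state. Thus $V^\sigma=1$ and $Q^\sigma=R^\delta+\gamma$. Fix $\delta$ so small that $R^\delta$ is positive, lies inside the given neighborhood, and satisfies $|Q^\sigma-1|<\eta$ outside $H$. By (9), the numbers $\lambda_j$ at $(\pi,q)=(\sigma,Q^\sigma)$ equal $e^{-\delta u_j^*}$.

Now let the reward range over a small open neighborhood $\mathcal R$ of $R^\delta$, and let $\pi$ be near $\sigma$. By continuity, $q=Q^\pi$ satisfies the assumptions of Lemma 5.2 with a common $M$, and $(-\log\lambda_j)_j\in\delta B_{r/2}$.

Hence there is a $\beta_0$ such that, for $\beta\ge\beta_0$, every RWR step from $\mathcal O_\beta$ preserves the ladder and has $u'-u\in\delta B_r$. Since $\beta B_r+\delta B_r=(\beta+\delta)B_r$, the step ends in $\mathcal O_{\beta+\delta}$.

A run started in $\mathcal O_{\beta_0}$ is therefore in $\mathcal O_{\beta_0+n\delta}$ at time $n$, and it converges to $\sigma$. Let $\Theta=\{\theta:g_\theta\in\mathcal O_{\beta_0}\}$. This set is open and nonempty by Lemma 5.1(d), because $\theta\mapsto g_\theta$ is continuous with dense image in $\mathcal C$. ∎

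**Theorem 5.1.** *Let $\Pi$ be a softmax class with $p$ parameters that is not contained in a table with at most $p$ entries. In every environment, there are nonempty open sets of rewards and initial parameters on which every run converges to a policy $\sigma$ with*
$$J(\sigma)<\max_{\pi\in\Pi}J(\pi).$$
*If $\Pi$ is analytic, then for every $\epsilon>0$ these sets can be chosen so that $J(\sigma)<\epsilon\,J(\pi_{\rm unif})$.*

*Proof.* The class $\{\pi_{\rm unif}\}$ is a table with no entries, so $\mathcal C\ne\{0\}$ and the lemmas apply.

Suppose first that $H\ne\emptyset$, and take $h=b\mathbf 1_H$. By (10), $J(\sigma)=1$, while $J(\pi_{\rm unif})\to\infty$ as $b\to\infty$. Strict inequalities between returns persist near $R_h$, so Lemma 5.3 gives both conclusions.

Suppose now that $H=\emptyset$. Then $L_0,\dots,L_k$ define a table with $k\le p$ entries, and (4) holds throughout $\mathcal O_1$. It therefore holds on a nonempty open set of parameters. If $\Pi$ were analytic, (4) would hold for all parameters, contrary to the hypothesis. So only the first conclusion remains to be proved.

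Let $E=\operatorname{span}\{x^\pi-x^\sigma:\pi\in\Pi\}$. We claim that some invisible vector is not orthogonal to $E$. If there were none, (9) would give
$$E\subseteq E_0+\operatorname{span}\{c^\sigma\mathbf 1_{L_1},\dots,c^\sigma\mathbf 1_{L_k}\},\qquad E_0=\{\alpha\sigma:\alpha\in\mathbb R^{\mathcal S}\}.$$
Vectors in $E$ satisfy (1) with $\mu_0$ replaced by zero. For a vector $\alpha\sigma$, that equation implies $\|\alpha\|_1\le\gamma\|\alpha\|_1$. Thus $E\cap E_0=\{0\}$, and so $\dim E\le k$.

Map each $u\in B_r$ to the occupancy measure of the policy with gap vector $\sum_ju_j\mathbf 1_{L_j}$. This is a continuous injection into $x^\sigma+E$. By invariance of domain, $\dim E=k$ and the image is open in $x^\sigma+E$. The polynomial equations (4), written for occupancy measures, hold on this image, and hence on all of $x^\sigma+E$. Then $\Pi$ lies in the table, a contradiction.

The claim provides an invisible $h$ and a policy $\nu\in\Pi$ with $\langle h,x^\nu\rangle\ne0$. Change the sign and scale of $h$ so that $\langle h,x^\nu\rangle>0$ and $\|h\|_\infty<\min\{\eta,1-\gamma\}$. By (10), $J(\nu)>J(\sigma)$ for all rewards near $R_h$. Lemma 5.3 finishes the proof. ∎

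The theorem applies to every transition kernel, and every discount and initial distribution allowed in Section 2. Since the set of initial parameters is open, any initialization with an everywhere positive density fails with positive probability. The theorem also gives the exact number of parameters needed for global convergence.

**Corollary 5.1.** *Let $\Pi$ be a softmax class with $p<|\mathcal S|(|\mathcal A|-1)$ parameters. In every environment, there are nonempty open sets of rewards and initial parameters on which the limiting return of every run is below the optimal return of the MDP. The bound on $p$ is sharp.*

*Proof.* By Theorem 5.1, we may assume that $\Pi$ lies in a table with at most $p$ entries. By counting, either two actions at one state share a set $L_j$, or two pairs $(s,a)$ and $(s',a')$ with $s\ne s'$ share a set $L_j$ with $j\ge1$. In the first case the two actions always have equal probability. In the second, (4) excludes playing both $a$ at $s$ and $a_{s'}$ at $s'$ with certainty.

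Either way, $\Pi$ misses some deterministic policy $\nu$. For the reward $R=1+\nu$, this policy is the unique optimum. Since $\Pi$ is compact, $\max_\Pi J<J(\nu)$, and this persists for nearby rewards.

For sharpness, take the table of all policies. On it, RWR reaches the optimal return for every positive reward and from every positive initial policy (Štrupl et al. 2022). ∎

The same failure occurs for the weights $q=\exp((Q^\pi-V^\pi)/\alpha)$ with a fixed temperature $\alpha>0$. These are the exact on-policy form of the weights used by Abdolmaleki et al. (2018) and Peng et al. (2019). In the proof of Lemma 5.3, take $h=b\mathbf 1_H$ and $R^\delta=R_h-\alpha\delta\sum_ju_j^*\mathbf 1_{L_j}$. Again $\lambda_j=e^{-\delta u_j^*}$ at $\sigma$, so the analytic case of Theorem 5.1 holds for this update too.

### 5.3 Classes that retain global convergence

We now drop every assumption on the parameterization. We ask when RWR reaches the best return available in its class.

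**Theorem 5.2.** *Fix an environment and a policy class $\Pi$. The following are equivalent.*

1. *For every reward, every run satisfies $J(\pi_n)\to\max_\Pi J$.*
2. *The set $K=\{x^\pi:\pi\in\Pi\}$ is convex.*

*Proof.* Appendix A proves that 2 implies 1. For the converse, suppose $K$ is not convex. Since $K$ is closed and its positive points are dense, there are positive $x^0,x^1\in K$ whose segment leaves $K$.

The entries of the points on this segment are bounded away from zero. We can therefore choose $z\notin K$ on the segment so close to $K$ that a nearest point $x^\nu\in K$ is positive. Put $h=z-x^\nu$. The nearest-point property gives
$$\langle h,x-x^\nu\rangle\le\tfrac12\|x-x^\nu\|^2\qquad(x\in K).$$

Take the reward $R=b+h$ with $b$ large. For every $\pi\in\Pi$,
$$J(\pi)-J(\nu)=\langle h,x^\pi-x^\nu\rangle\le C\|\pi-\nu\|^2,$$
where $C$ does not depend on $b$. Choose $b$ so that $c_R>2C$. By Theorem 4.1, the only run from $\nu$ is constant.

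On the other hand, $\langle h,z-x^\nu\rangle>0$, and $z$ is a convex combination of $x^0$ and $x^1$. One of these two points therefore has a larger return than $\nu$. ∎

Mixing two occupancy measures mixes their policies state by state. Theorem 5.2 therefore gives global convergence whenever each state has its own convex set of allowed action distributions. It continues to apply if we add constraints on expected discounted costs, provided a positive feasible policy exists. Appendix B uses it to show that Theorem 5.1 needs both the scaling and the definability assumption.

## 6 Demonstration of RWR Failure

One might attribute Theorem 5.1 to bad local optima, or to a class that cannot represent the optimal policy. The following example has neither defect.

Let $\mathcal A=\{1,\dots,m\}$ with $m\ge6$, and let $\Pi_4$ be the softmax class with logits
$$f_\theta(s,a)=\theta_{s,1}a+\theta_{s,2}a^2+\theta_{s,3}a^3+\theta_{s,4}a^4 .$$
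Letting $\beta\to\infty$ in the logits $\alpha a-\beta(a-b)^2(a-b')^2$ shows that each state can independently use any distribution on two actions $b,b'$. In particular, $\Pi_4$ contains every deterministic policy, and hence an optimal policy of every MDP.

**Theorem 6.1.** *Fix any environment.*

1. *For all rewards outside a finite union of hyperplanes, every local maximizer of $J$ on $\Pi_4$ is an optimal policy of the MDP.*
2. *For every $\epsilon\in(0,1)$, there are nonempty open sets of rewards and initial parameters on which every run converges to a policy that is not a local maximizer on $\Pi_4$ and has return below $\epsilon J(\pi_{\rm unif})$.*

*Proof.* **1.** Exclude the rewards for which two deterministic policies have equal returns. Let $\pi$ be a local maximizer, and put $A=Q^\pi-V^\pi$. By (2), replacing $\pi(\cdot|s)$ by $\nu(\cdot|s)$ changes $J$ by a positive multiple of $\sum_a\nu(a|s)A(s,a)$.

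Suppose $A(s,\cdot)$ does not vanish on the support of $\pi(\cdot|s)$. Since Vandermonde matrices are invertible, there is a least $i$ for which
$$M_i=\sum_a\pi(a|s)A(s,a)\,a^i\ne0 .$$
We have $i\ge1$ because $M_0=0$. Multiply $\pi(\cdot|s)$ by
$$e^{\xi ta-t^2a^2/2}=\sum_{n\ge0}\mathrm{He}_n(\xi)\frac{(ta)^n}{n!}$$
and normalize, where $\mathrm{He}_n$ are the Hermite polynomials. This operation preserves quartic logits and is continuous, so it preserves $\Pi_4$.

The change in $J$ has the sign of $\mathrm{He}_i(\xi)M_it^i/i!+O(t^{i+1})$. The nonzero polynomial $\mathrm{He}_i$ has Gaussian mean zero, so it takes both signs. A suitable $\xi$ thus improves $J$ for all small $t>0$, a contradiction.

Hence $A$ vanishes on the support of $\pi$. By (2), all deterministic policies within that support have return $J(\pi)$, so $\pi$ is deterministic. Mixing in a second action at one state now shows that $A\le0$. By (2), $\pi$ is optimal.

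**2.** The class is analytic and has $4|\mathcal S|<|\mathcal S|(|\mathcal A|-1)$ parameters. It contains all deterministic policies, so, by the proof of Corollary 5.1, it lies in no table with at most $4|\mathcal S|$ entries. Apply Theorem 5.1 and remove the hyperplanes of part 1 from the open set of rewards. The limit is suboptimal, so it is not a local maximizer. ∎

## 7 Related Work

RWR descends from the work of Dayan and Hinton (1997) and Peters and Schaal (2007), and Nenu et al. (2026) survey its many variants. Štrupl et al. (2022) proved its global convergence over all policies on compact spaces. Russo (2026) interpreted the same update, under the name success conditioning, as a trust-region step. Brun and Sun (2026) gave explicit iteration bounds for it, again without function approximation. For parametric policies, EM theory yields stationary limit points under compactness assumptions (Wu 1983), and Furmston and Lever (2015) analyzed local rates. Those results do not cover the runs in Theorem 5.1, whose parameters diverge.

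The closest negative results concern gradient methods with log-linear policies. Chen et al. (2019) constructed instances with exponentially many local maxima. Mei et al. (2023) gave failing bandit instances, together with conditions on the reward and features that ensure convergence. Theorem 5.1 holds for every definable scalable architecture that is not a table, in every environment. Bhandari and Russo (2024) gave structural conditions that exclude suboptimal stationary points, and Theorem 6.1 shows that the absence of bad local optima does not suffice for RWR.

Several ingredients have precedents. That the largest terms of an exponential loss steer a diverging predictor is familiar from Soudry et al. (2018). Ji and Telgarsky (2020) used o-minimality to treat general networks. The exceptional role of tables parallels the description of convex exponential families by partitions (Matúš and Ay 2003).

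Zhang et al. (2020) used convexity of the occupancy set, along with regularity of the parameterization, to prove global convergence of policy gradient. The nearest-point argument in Theorem 5.2 is standard in proximal analysis (Clarke et al. 1998). Step 1 of Appendix A follows the analysis of entropy-like proximal methods (Eggermont 1990). The later steps are needed because RWR changes the weights of its divergence at every iteration.

## 8 Conclusion and Future Work

We proved that a softmax policy needs exactly $|\mathcal S|(|\mathcal A|-1)$ parameters for RWR to converge globally for all rewards. With fewer, even local optimality can fail. For general classes, convergence to the best return in the class is equivalent to convexity of the occupancy set.

Our lower bound chooses the reward after the architecture, and its initial policies have large logits. It does not estimate the probability of failure under a standard random initialization. It also leaves open which restrictions on the reward restore convergence. Theorem 5.2 gives no rate and covers only finite spaces, so its extension to compact spaces remains open.

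## References

Abdolmaleki, A.; Springenberg, J. T.; Tassa, Y.; Munos, R.; Heess, N.; and Riedmiller, M. 2018. Maximum a Posteriori Policy Optimisation. In *ICLR*.

Bhandari, J.; and Russo, D. 2024. Global Optimality Guarantees for Policy Gradient Methods. *Operations Research*. arXiv:1906.01786.

Brun, M.; and Sun, X. A. 2026. On the Convergence of Success Conditioning for Policy Optimization. arXiv:2610.03642.

Chen, M.; Gummadi, R.; Harris, C.; and Schuurmans, D. 2019. Surrogate Objectives for Batch Policy Optimization in One-step Decision Making. In *NeurIPS*.

Chrétien, S.; and Hero, A. O. 2000. Kullback Proximal Algorithms for Maximum-Likelihood Estimation. *IEEE Transactions on Information Theory*, 46(5).

Clarke, F. H.; Ledyaev, Y. S.; Stern, R. J.; and Wolenski, P. R. 1998. *Nonsmooth Analysis and Control Theory*. Springer.

Dayan, P.; and Hinton, G. E. 1997. Using Expectation-Maximization for Reinforcement Learning. *Neural Computation*, 9(2).

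Eggermont, P. P. B. 1990. Multiplicative Iterative Algorithms for Convex Programming. *Linear Algebra and its Applications*, 130.

Furmston, T.; and Lever, G. 2015. A Gauss-Newton Method for Markov Decision Processes. arXiv:1507.08271.

Ji, Z.; and Telgarsky, M. 2020. Directional Convergence and Alignment in Deep Learning. In *NeurIPS*.

Kakade, S.; and Langford, J. 2002. Approximately Optimal Approximate Reinforcement Learning. In *ICML*.

Matúš, F.; and Ay, N. 2003. On Maximization of the Information Divergence from an Exponential Family. In *WUPES*.

Mei, J.; Dai, B.; Agarwal, A.; Ghavamzadeh, M.; Szepesvári, C.; and Schuurmans, D. 2023. Ordering-based Conditions for Global Convergence of Policy Gradient Methods. In *NeurIPS*. arXiv:2504.02130.

Nenu, A. M.; et al. 2026. A Survey of Expectation-Maximization Methods for Policy Optimization in Deep Reinforcement Learning. arXiv:2612.11873.

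Peng, X. B.; Kumar, A.; Zhang, G.; and Levine, S. 2019. Advantage-Weighted Regression: Simple and Scalable Off-Policy Reinforcement Learning. arXiv:1910.00177.

Peters, J.; and Schaal, S. 2007. Reinforcement Learning by Reward-Weighted Regression for Operational Space Control. In *ICML*.

Russo, D. 2026. Success Conditioning as Policy Improvement: The Optimization Problem Solved by Imitating Success. In *ICML*. arXiv:2601.18175.

Soudry, D.; Hoffer, E.; Nacson, M. S.; Gunasekar, S.; and Srebro, N. 2018. The Implicit Bias of Gradient Descent on Separable Data. *Journal of Machine Learning Research*, 19.

Štrupl, M.; Faccio, F.; Ashley, D. R.; Srivastava, R. K.; and Schmidhuber, J. 2022. Reward-Weighted Regression Converges to a Global Optimum. In *AAAI*. arXiv:2107.09088.

Toussaint, M.; and Storkey, A. 2006. Probabilistic Inference for Solving Discrete and Continuous State Markov Decision Processes. In *ICML*.

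van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilkie, A. J. 1996. Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function. *Journal of the American Mathematical Society*, 9(4).

Wu, C. F. J. 1983. On the Convergence Properties of the EM Algorithm. *The Annals of Statistics*, 11(1).

Zhang, J.; Koppel, A.; Bedi, A. S.; Szepesvári, C.; and Wang, M. 2020. Variational Policy Gradient Method for Reinforcement Learning with General Utilities. In *NeurIPS*.

## A Convexity implies global convergence

Assume that $K$ is convex, and fix a reward and a run. The run may approach the boundary of the policy set, and the values of individual states need not increase. We handle both difficulties by bounding the distance that the run travels.

A subscript $n$ denotes evaluation at $\pi_n$. The letter $C$ and the constants in $O(\cdot)$ depend only on the MDP. Put
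$$J_\infty=\lim_nJ_n,\qquad\Delta_n=J_\infty-J_n,\qquad\delta_n=\|\pi_{n+1}-\pi_n\|,\qquad\bar\delta_n=\delta_n+\delta_{n+1}.$$
Theorem 4.1 gives
$$\sum_{i\ge n}\delta_i^2\le C\Delta_n\longrightarrow0 .\tag{11}$$
For a comparison policy $\nu\in\Pi$, define
$$\omega_n=\frac{d^\nu}{d_{n+1}}G_n,\qquad\ell_n=\ell(\nu,\pi_n),\qquad e_n=\|\nu-\pi_n\|,\qquad\Psi_n=\langle\omega_n,\ell_n\rangle .$$
The entries of $\omega_n$ lie between two positive constants. Moreover, $\|\omega_{n+1}-\omega_n\|\le C\bar\delta_n$ and $e_n^2\le2\|\ell_n\|_1$.

**Step 1: a one-step inequality.** As a function of the occupancy measure $x$, the objective in (3) is
$$\sum_{s,a}G_n(s,a)\,\pi_n(a|s)\Big(\log x(s,a)-\log\sum_bx(s,b)\Big).$$
Since $K$ is convex, its derivative at $x_{n+1}$ toward $x^\nu$ is nonpositive. That is,
$$\big\langle\omega_n,\ \nu\pi_n/\pi_{n+1}-\pi_n\big\rangle\le0 .$$
The inequality $t\ge1+\log t$ gives, entrywise,
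$$\nu\pi_n/\pi_{n+1}-\pi_n\ge\nu-\pi_{n+1}+\ell_{n+1}-\ell_n .$$
Thus $\langle\omega_n,\nu-\pi_{n+1}\rangle\le\langle\omega_n,\ell_n-\ell_{n+1}\rangle$. Combining this with (2) yields
$$J(\nu)-J_{n+1}\le\Psi_n-\Psi_{n+1}+\xi_n+C\bar\delta_n\|\ell_{n+1}\|_1,\tag{12}$$
where
$$\xi_n=\Big\langle\frac{d^\nu}{d_{n+1}}(G_{n+1}-G_n),\ \nu-\pi_{n+1}\Big\rangle=O(\delta_n).$$

**Step 2: a corrected potential.** Let $\Gamma_n=J(\nu)-J_n-\langle G_n,\nu-\pi_n\rangle$. Smoothness of $J$ gives
$$\Gamma_n-\Gamma_{n+1}=\langle G_{n+1}-G_n,\nu-\pi_{n+1}\rangle+O(\delta_n^2).$$
Since $d^\nu/d_{n+1}=1+O(e_{n+1})$, it follows that
$$\xi_n=\Gamma_n-\Gamma_{n+1}+O(\delta_n^2+\delta_ne_{n+1}^2).$$
With $\Phi_n=\Psi_n+\Gamma_n$, inequality (12) becomes
$$J(\nu)-J_{n+1}\le\Phi_n-\Phi_{n+1}+C_1\delta_n^2+C_1\bar\delta_n\|\ell_{n+1}\|_1\tag{13}$$
for a constant $C_1$. Also, $\Phi_n\le C\|\ell_n\|_1$.

For a lower bound on $\Phi_n$, write
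$$D(\nu,\pi_n)=\langle G^\nu,\ell_n\rangle+\big[J_n-J(\nu)-\langle G^\nu,\pi_n-\nu\rangle\big].$$
The bracket and $\Gamma_n$ both equal $\frac12\nabla^2J(\nu)[\pi_n-\nu,\pi_n-\nu]+O(e_n^3)$. Since $\omega_n=G^\nu+O(e_n+\delta_n)$, we get
$$\Phi_n=D(\nu,\pi_n)+O\big((e_n+\delta_n)\|\ell_n\|_1\big).$$
By (5), there is an $r_0>0$, independent of $\nu$, such that
$$e_n+\delta_n\le r_0\quad\Longrightarrow\quad\Phi_n\ge\tfrac12c_R\|\ell_n\|_1 .\tag{14}$$

**Step 3: the length $\Lambda_n=\sum_{i<n}\delta_i$ is $o(\log n)$.** We may assume $\Lambda_n\to\infty$. Fix $\rho>0$ with $3\rho\le r_0$ and $5C_1\rho\le c_R/4$. Since $\delta_n\to0$, there are times $n_0<n_1<\cdots$ with
$$\rho\le\Lambda_{n_{i+1}}-\Lambda_{n_i}\le2\rho .$$
Put $T_i=n_{i+1}-n_i$. The Cauchy–Schwarz inequality and (11) give
$$\rho^2\le C\,T_i\,\Delta_{n_i}.\tag{15}$$

We claim that $T_i\Delta_{n_{i+1}}\to0$. By compactness, it suffices to prove this along every subsequence on which $\pi_{n_i}$ converges. Take its limit as $\nu$. Then $J(\nu)=J_\infty$, and $\ell_{n_i}\to0$ along the subsequence.

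For large $i$ in the subsequence, (14) applies throughout $[n_i,n_{i+1}]$, and $\sum_{n_i\le n<n_{i+1}}\bar\delta_n\le5\rho$. Let $P_i$ be the maximum of $\|\ell_n\|_1$ on this interval. For $n_i\le m\le n_{i+1}$, summing (13) gives
$$\sum_{n=n_i}^{m-1}\Delta_{n+1}+\frac{c_R}2\|\ell_m\|_1\le\Phi_{n_i}+C\Delta_{n_i}+\frac{c_R}4P_i=o(1)+\frac{c_R}4P_i .$$
Choosing $m$ where the maximum is attained shows that $P_i\to0$. Choosing $m=n_{i+1}$ then proves the claim, since $\Delta_n$ is nonincreasing.

Applying (15) to the next block gives
$$\frac{T_i}{T_{i+1}}\le\frac C{\rho^2}\,T_i\,\Delta_{n_{i+1}}\longrightarrow0 .$$
Hence $(\log n_i)/i\to\infty$. Each block has length at most $2\rho$, so $\Lambda_n=o(\log n)$.

**Step 4: optimality.** Suppose some $\nu\in\Pi$ has $J(\nu)-J_\infty=2\zeta>0$. In (12), we have $\xi_n\to0$ and $\|\ell_{n+1}\|_1\le C\Psi_{n+1}$. So there are $m$ and $C_2$ such that, for all $n\ge m$,
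$$C_2\bar\delta_n\le\tfrac12\qquad\text{and}\qquad(1-C_2\bar\delta_n)\Psi_{n+1}\le\Psi_n-\zeta .$$
Let $w_n=\prod_{i=m}^{n-1}(1-C_2\bar\delta_i)$. Then $w_{n+1}\Psi_{n+1}\le w_n\Psi_n-\zeta w_n$, and hence $\zeta\sum_{n\ge m}w_n\le\Psi_m<\infty$.

Step 3, however, gives $w_n\ge e^{-4C_2\Lambda_{n+1}}=n^{-o(1)}$, so this series diverges. The contradiction shows that $J_\infty=\max_\Pi J$. ∎

## B The assumptions on the softmax class are needed

**Scaling.** Take one state and two distinct positive distributions $\nu^0,\nu^1$, where $\nu^0$ has at least three distinct entries. Use the logits
$$f_\theta=\log\frac{\nu^0+e^\theta\nu^1}{1+e^\theta}.$$
This map is analytic and definable, and its class lies in no table with at most one entry. The class is a segment, so RWR always reaches its best return by Theorem 5.2.

**Definability.** Suppose $|\mathcal S|(|\mathcal A|-1)>2$. Choose rationally independent numbers $z(s,a)$, and set
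$$f_\theta(s,a)=\theta_1\sin\big(\theta_2z(s,a)\big).$$
This map is analytic and satisfies the scaling condition. By Kronecker's theorem its image is dense in $\mathbb R^{\mathcal I}$, so its closed class contains every policy. RWR then converges globally with only two parameters.
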